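# Optimal Constants in Heavy-Tailed Multivariate Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a random vector with finite covariance $\Sigma$ can be estimated from $n$ observations as accurately as if the data were Gaussian, up to a constant factor. On the real line, this factor is known to be $1+o(1)$. In contrast, in every dimension $d\ge2$, the best known estimators lose a fixed factor when the failure probability $\delta$ is small, even if $\Sigma$ is given. We show that this loss is unnecessary. We first propose a reweighted average whose error is at most $(1+o(1))\sqrt{2\|\Sigma\|\log(1/\delta)/n}$ whenever $\operatorname{tr}\Sigma/\|\Sigma\|\ll\log(1/\delta)\ll n$. The constant is optimal. The estimator needs only two moments, uses no information about $\Sigma$, and runs in polynomial time. We then turn to the opposite regime and give a second estimator, with the optimal error $(1+o(1))\sqrt{\operatorname{tr}\Sigma/n}$ as soon as $\operatorname{tr}\Sigma/\|\Sigma\|\gg\log(1/\delta)$. This was previously known only when the ratio is much larger than $\log^2(1/\delta)$.

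## 1 Introduction

Many learning procedures rest on estimates of mean vectors, such as gradients, moments or kernel embeddings. When the data are heavy-tailed, the empirical average is unreliable at high confidence levels, and a large literature has been devoted to replacing it. The order of magnitude of the best possible error is now well understood. Lugosi and Mendelson [14] showed that a finite covariance matrix is enough to match the Gaussian error up to a universal constant, and Hopkins [10] achieved this in polynomial time. These results leave open whether heavy tails cost anything at all.

The answer is known in two situations. In dimension one, heavy tails cost nothing to first order. This was proved by Catoni [2] for known variance and by Lee and Valiant [12] for unknown variance. The same holds when the effective dimension is much larger than $\log^2(1/\delta)$, where $\delta$ is the failure probability [13].

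The basic case of a fixed dimension $d\ge2$ and a small $\delta$ has remained unresolved. There, combining optimal one-dimensional estimates loses a factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price [8] reduced this factor by a small amount, assuming a known bound on the covariance. They left open whether it can be removed.

We prove that it can. Our estimator is a weighted average in which an observation $x$, centered at a rough estimate, receives the weight $1/(1+x^\top Mx)$. The matrix $M$ is fitted to the data by concave maximization. The Gaussian constant is attained whenever the effective dimension is small compared with $\log(1/\delta)$, and the covariance need not be known. A second estimator, based on block means, attains the Gaussian constant whenever the effective dimension is large compared with $\log(1/\delta)$. We do not determine the optimal constant in the remaining case, where these two quantities are of the same order.

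Section 2 states the problem and reviews earlier work. Section 3 presents the reweighted estimator and its guarantee, and Section 4 treats large effective dimension. Open questions are listed in Section 5. All proofs are given in the supplementary material.

## 2 Background

We first describe the Gaussian benchmark, then what is known about attaining it, and finally the tools that we borrow.

### 2.1 Sub-Gaussian Estimation: Definition and Benchmark

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. No other assumption is made on their law. We write $\|\cdot\|$ for the Euclidean and operator norms, and $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|\le d$ for the *effective rank*. Estimators may depend on the failure probability $\delta\in(0,1)$. Throughout,
$$t=\log(2/\delta).$$

**Definition 1** (Sub-Gaussian estimator). An estimator $\hat\mu$ is sub-Gaussian with constant $c$ if, for every law with finite covariance, with probability at least $1-\delta$,
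$$\|\hat\mu-\mu\|\le c\left(\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\frac{2\|\Sigma\|t}{n}}\right).\tag{1}$$

For Gaussian data, the empirical mean satisfies (1) with $c=1$. By Anderson's lemma, it is also minimax in the Gaussian location family for every loss $\mathbb I\{\|\hat\mu-\mu\|>\rho\}$. The $(1-\delta)$-quantile of its error is at least $(1-o(1))\sqrt{2\|\Sigma\|t/n}$ as $\delta\to0$. For $\delta\le1/2$, it is also at least $(1-o(1))\sqrt{\operatorname{tr}\Sigma/n}$ as $r(\Sigma)\to\infty$. Hence, when either term of (1) dominates the other, $c=1+o(1)$ is the best possible.

We use the following result to obtain a rough initial estimate.

**Fact 1** ([14]; in polynomial time, [10]). *There is an absolute constant $C_0\ge1$ such that, from $n_0\ge C_0t$ observations and without knowing $\Sigma$, one can compute $\kappa$ satisfying*
$$\|\kappa-\mu\|^2\le C_0(\operatorname{tr}\Sigma+\|\Sigma\|t)/n_0$$
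*with probability at least $1-e^{-t}$.*

### 2.2 Known Results on the Constant

For $d=1$, the constant $1+o(1)$ was obtained under a known variance or a bounded kurtosis in [2, 7], and then in full generality in [12]. The estimator of [12] centers the data at a rough estimate and discards a total weight $\frac13\log(1/\delta)$, mostly from distant points. Minsker [16, 17] obtained the same constant from medians of $U$-statistics, under slightly stronger moment assumptions.

For $d\ge2$, the constant $1+o(1)$ was known when $r(\Sigma)\gg t^2$ [13]. For $t\gg d$, the best previous result is that of [8]. Given a bound $\Sigma\preceq\sigma^2I$, it achieves the error
$$(1-c_0)\sqrt{\frac{2d}{d+1}}\cdot\sigma\sqrt{\frac{2t}{n}}$$
for a small $c_0>0$. The same paper shows that the factor $\sqrt{2d/(d+1)}$ is unavoidable in the analogous problem with adversarial contamination.

### 2.3 Tools from Earlier Work

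Our first estimator keeps the centering step and the fraction $1/3$ from [12]. Choosing weights to control the top eigenvalue of a second moment matrix is standard in robust estimation, see *e.g.* [4].

Its analysis uses Catoni's logarithmic test functions [2], PAC-Bayesian smoothing as in [3], and Gaussian rounding of a positive semidefinite matrix as in [6]. It also uses the duality between such test functions and Kullback–Leibler projections, which is familiar from the bandit literature [9, 1].

Our second estimator selects a resilient subset of block means, in the spirit of [18]. We analyze it by decoupling [5], contraction [11] and the bounded differences inequality [15].

## 3 Estimation at High Confidence

This section concerns the regime $r(\Sigma)\ll t\ll n$. It includes every fixed dimension as $\delta\to0$.

### 3.1 Naive Strategies

The natural strategy is to build an optimal confidence interval for each projection $\langle u,\mu\rangle$, intersect the resulting slabs, and return the center of the smallest enclosing ball. The intersection has the right diameter. However, its radius can exceed half its diameter by Jung's factor $\sqrt{2d/(d+1)}$, as happens for a simplex.

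The test functions show where the difficulty lies. Catoni's intervals are built from $\log(1+z+z^2/2)$, with $z=\langle\theta,x\rangle$. Two opposite directions are compatible because
$$(1+z+z^2/2)(1-z+z^2/2)\ge1.$$
For three directions that sum to zero, the corresponding product can be smaller than one. Its logarithm at the values $(-h,-h,2h)$ is $-h^3+O(h^4)$.

These tests ignore part of the available information. When testing in direction $\theta$, they use the variance bound only in that direction. We will also use it in the other directions.

### 3.2 Proposed Approach

Fix a tolerance $\eta\in(0,1/10]$. Compute the estimate $\kappa$ of Fact 1 from the last $n_0=\lceil\eta n\rceil$ observations. Set $N=n-n_0$ and $x_i=X_i-\kappa$ for $i\le N$. To a matrix $M\succeq0$, associate
$$w_i=\frac1{1+x_i^\top Mx_i},\qquad \Psi(M)=\sum_{i=1}^N\big[2(1-w_i)-\log w_i\big].$$

**Definition 2** (Admissible matrix). A matrix $M\succeq0$ is admissible if
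$$\operatorname{tr}M\cdot\Big\|\sum_{i=1}^Nw_ix_ix_i^\top\Big\|\le(1+\eta)\sum_{i=1}^N(1-w_i),\tag{2}$$
$$(1+\eta)t\le\Psi(M)\le(1+2\eta)t.\tag{3}$$

Given any admissible $M$, our estimate is
$$\hat\mu=\kappa+\frac1N\sum_{i=1}^Nw_ix_i.\tag{4}$$
If all the $x_i$ vanish, we set $\hat\mu=\kappa$. Otherwise an admissible matrix exists, as shown in Section 3.4.

Condition (2) is an approximate optimality condition for maximizing $\sum_i\log(1+x_i^\top Mx_i)$ among matrices of a given trace. It forces $M$ to concentrate on the directions of largest weighted variance. Condition (3) fixes the scale of $M$. When all weights are close to one, it says that a total weight of about $t/3$ is discarded.

### 3.3 Analysis

Our main result holds in every dimension and for every law with finite covariance.

**Theorem 1.** *Let $\eta\in(0,1/10]$ and $n\ge3C_0t/\eta^2$. With probability at least $1-\delta$, the estimate (4) satisfies, for every admissible $M$,*
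$$\|\hat\mu-\mu\|\le(1+5\eta)\max\left\{\sqrt{\frac{2\|\Sigma\|t}{n}},\ \sqrt{\frac{4\operatorname{tr}\Sigma}{\eta^3n}}\right\}.$$

The estimator is thus sub-Gaussian in all regimes, and it is within a factor $1+5\eta$ of the Gaussian bound as soon as $r(\Sigma)\le\eta^3t/2$. When $d\ll t\ll n$, the choice $\eta=\max\{(2d/t)^{1/3},(3C_0t/n)^{1/2}\}$ gives
$$\|\hat\mu-\mu\|\le\left(1+O\Big((d/t)^{1/3}+(t/n)^{1/2}\Big)\right)\sqrt{\frac{2\|\Sigma\|\log(1/\delta)}{n}}.$$
By Section 2.1, the leading constant is optimal. This answers the question left open in [8] and extends the theorem of [12] to every fixed dimension. It also shows that Jung's factor, which is necessary under contamination, plays no role for heavy tails.

The proof has a probabilistic part and a deterministic part. The probabilistic part controls all nonnegative quadratic test functions at once. For $\theta\in\mathbb R^d$ and $P\succeq0$, let
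$$q_{\theta,P}(x)=\big(1+\langle\theta,x\rangle/2\big)^2+x^\top Px.$$
We use the convention $\log0=-\infty$.

**Definition 3** (Compatible vector). A vector $b$ is $(\tau,V)$-compatible with $x_1,\dots,x_N$ if, for all $\theta\in\mathbb R^d$ and all $P\succeq0$,
$$\sum_{i=1}^N\log q_{\theta,P}(x_i)\le\tau+\langle\theta,b\rangle+V\big(\|\theta\|^2/4+\operatorname{tr}P\big).\tag{5}$$

**Proposition 1.** *Let $x_1,\dots,x_N$ be i.i.d. with mean $m$ and second moment matrix $\Gamma$, and let $v>0$ satisfy $v\ge\|\Gamma\|$. With probability at least $1-e^{-t}$, the vector $Nm$ is $(\tau,V)$-compatible with the sample, where*
$$\tau=t+\frac{2\operatorname{tr}\Gamma}{\eta^2v},\qquad V=(1+\eta)^2Nv.$$

The family of test functions has order $d^2$ parameters, but the price of uniformity depends only on the effective rank.

The deterministic part shows that all compatible vectors lie in a ball of the Gaussian radius. The center of this ball does not depend on $V$.

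**Proposition 2.** *Suppose that $M\succeq0$ satisfies (2), and that $\tau=\Psi(M)>0$. For every $V>0$ and every $(\tau,V)$-compatible vector $b$,*
$$\Big\|\sum_{i=1}^Nw_ix_i-b\Big\|^2\le2(1+\eta)\tau V.$$

**Remark 1** (Origin of the constant). The mechanism is easiest to see when $\|\sum_iw_ix_ix_i^\top\|=V$ and (2) holds with $\eta=0$. Start from the inequality $\log(1+z+z^2/3)\ge z-z^2/6$, which has no cubic error term. For $a\ge0$ and $w=1/(1+a)$, concavity of the logarithm then gives
$$\log(1+z+z^2/3+a)\ge(1-w)+w(z-z^2/6).$$
Insert this in (5) with $P=\theta\theta^\top/12+M$. By (2), the term $V\operatorname{tr}M$ is absorbed by $\sum_i(1-w_i)$. What remains is
$$\Big\langle\theta,\sum_iw_ix_i-b\Big\rangle\le\tau+\Big(\frac13+\frac16\Big)V\|\theta\|^2,$$
which is the Gaussian bound. The proof of Proposition 2 shows that our choice of $\Psi$ preserves this conclusion when the weighted variance differs from the unknown $V$.

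### 3.4 Practical Considerations

Conditions (2) and (3) can be checked from the data, and their slack allows for approximate computation.

**Proposition 3.** *In the setting of Theorem 1, suppose that the $x_i$ are not all zero. Then an admissible matrix exists. One can be found by solving $O(\log N)$ problems of the form*
$$\max\Big\{\sum_{i=1}^N\log(1+x_i^\top Mx_i):\ M\succeq0,\ \operatorname{tr}M=s\Big\}\tag{6}$$
*to additive accuracy $c(\eta/N)^2$, for an absolute constant $c>0$. The total number of arithmetic operations and evaluations of elementary functions is polynomial in $N$ and $d$.*

## 4 Extension to Large Effective Rank

When $r(\Sigma)\gg t$, the trace term dominates (1), and Theorem 1 loses a constant factor on it. We treat this regime with a different estimator.

### 4.1 Selecting Block Means

Let $1/\eta\ge10$ be an integer, and set
$$g=\big\lceil\eta^{-3}(t+\log(2/\eta))\big\rceil,\qquad k=\eta^{-3}g.$$
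Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations, with averages $Y_1,\dots,Y_k$. For $I\subseteq[k]$, define
$$\Delta(I)=\max\Big\{\Big\|\sum_{j\in J}Y_j-\sum_{j\in J'}Y_j\Big\|:\ J,J'\subseteq I,\ |J|=|J'|\le g\Big\}.$$
Let $\hat I$ minimize $\Delta$ among the sets of size $(1-2\eta)k$. Our estimate is
$$\tilde\mu=\frac1{|\hat I|}\sum_{j\in\hat I}Y_j.$$
It uses no information about $\Sigma$.

### 4.2 Analysis

**Theorem 2.** *If $n\ge k/\eta$, then with probability at least $1-\delta$,*
$$\|\tilde\mu-\mu\|\le(1+10\eta)\max\left\{\sqrt{\frac{\operatorname{tr}\Sigma}{n}},\ \frac{30}{\eta^3}\sqrt{\frac{\|\Sigma\|k}{n}}\right\}.$$

Since $k=O(\eta^{-7}t)$, the first term is the larger one when $r(\Sigma)\ge C\eta^{-13}t$, for an absolute constant $C$. Letting $\eta$ tend slowly to zero gives the optimal error $(1+o(1))\sqrt{\operatorname{tr}\Sigma/n}$ whenever $t\ll\min\{r(\Sigma),n\}$. This replaces the condition $r(\Sigma)\gg t^2$ of [13] and covers the whole range in which the trace term dominates.

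The proof splits the squared norm of a sum of centered block means into a diagonal part and a degenerate $U$-statistic. Averaging over random bipartitions of the blocks shows that the degenerate part is negligible for all subsets of blocks at once. Selecting a subset from the data therefore costs nothing to first order.

## 5 Future Work

The main remaining question is the optimal constant when $r(\Sigma)$ and $\log(1/\delta)$ are comparable. In that range, both of our theorems give (1) only up to a constant factor. It would also be useful to have a single estimator with both guarantees. Finally, computing $\tilde\mu$ by exhaustive search takes time exponential in $k$, and we do not know a polynomial-time estimator that matches Theorem 2.

## References

[1] S. Agrawal, S. Juneja and W. M. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.

[2] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

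[3] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

[4] Y. Cheng, I. Diakonikolas and R. Ge. High-dimensional robust mean estimation in nearly-linear time. *SODA*, 2019.

[5] V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[6] J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 2022.

[7] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

[8] S. Gupta, S. B. Hopkins and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *COLT*, 2024.

[9] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

[10] S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 2020.

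[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*, 2021.

[13] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in very high dimensions. *ITCS*, 2022.

[14] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[16] S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842, 2022.

[17] S. Minsker. Efficient median of means estimator. *COLT*, 2023.

[18] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

---

# SUPPLEMENTARY MATERIAL

## A Proof of Proposition 1

We first treat quadratic functions of bounded rank, and then reduce the general case to this one.

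**Bounded rank.** Let $D=\lceil2/\eta\rceil+2$, and let $e$ be the first basis vector of $\mathbb R^{D+1}$. For $W\in\mathbb R^{d\times(D+1)}$, set
$$c(W)=2m^\top We+\operatorname{tr}(W^\top\Gamma W),\qquad Z(W)=\sum_{i=1}^N\log\|e+W^\top x_i\|^2-Nc(W).$$
Since $\mathbb E\|e+W^\top x_1\|^2=1+c(W)\le \exp c(W)$, independence gives $\mathbb E\exp Z(W)\le1$.

Let $G$ be a $d\times(D+1)$ matrix of independent standard Gaussians, and let $\beta=2\eta Nv$. By Fubini's theorem and Markov's inequality, the event
$$\mathbb E_G\exp Z(G/\sqrt\beta)\le \exp t$$
has probability at least $1-\exp(-t)$. We work on this event. The variational inequality $\mathbb E_\rho Z\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi \exp Z$ gives, simultaneously for all $W$,
$$\mathbb E_GZ(W+G/\sqrt\beta)\le t+\beta\|W\|_F^2/2.$$

The function $y\mapsto\log\|y\|^2$ is subharmonic in dimension at least two, and $G^\top x_i$ has a rotation-invariant law. Therefore
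$$\mathbb E_G\log\big\|e+W^\top x_i+G^\top x_i/\sqrt\beta\big\|^2\ge\log\|e+W^\top x_i\|^2.$$
Moreover, $\mathbb E_Gc(W+G/\sqrt\beta)=c(W)+(D+1)\operatorname{tr}\Gamma/\beta$. Using $\|\Gamma\|\le v$ and $D+1\le4/\eta$, we obtain for all $W$
$$\sum_{i=1}^N\log\|e+W^\top x_i\|^2\le t+\frac{2\operatorname{tr}\Gamma}{\eta^2v}+2Nm^\top We+(1+\eta)Nv\|W\|_F^2.\tag{7}$$

**Arbitrary rank.** Fix $\theta$ and $P\succeq0$. Let $H$ be a $d\times D$ standard Gaussian matrix, and take
$$W=\big[\,\theta/2,\ \ P^{1/2}H/\sqrt{D-2}\,\big].$$
For each $x$, the variable $\|e+W^\top x\|^2$ has the law of
$$\big(1+\langle\theta,x\rangle/2\big)^2+(x^\top Px)\exp\xi,\qquad\text{where }\xi=\log\frac{\chi^2_D}{D-2}.$$
Since $\mathbb E[1/\chi_D^2]=1/(D-2)$, Jensen's inequality gives $\mathbb E\xi\ge0$. For $a,a'\ge0$ not both zero, the map $\xi\mapsto\log(a+a'\exp\xi)$ is convex and nondecreasing. It follows that
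$$\mathbb E_H\log\|e+W^\top x\|^2\ge\log q_{\theta,P}(x).$$
Finally, $2We=\theta$, and
$$\mathbb E_H\|W\|_F^2=\frac{\|\theta\|^2}4+\frac D{D-2}\operatorname{tr}P\le(1+\eta)\Big(\frac{\|\theta\|^2}4+\operatorname{tr}P\Big).$$
Averaging (7) over $H$ gives (5). $\square$

## B Proof of Proposition 2

Let $\ell(y)=y-1-\log y$ for $y>0$. This function is convex and nonnegative, and it satisfies
$$\ell(wy)=w\,\ell(y)-(1-w)\log y+\ell(w).\tag{8}$$
Write
$$a_i=x_i^\top Mx_i,\qquad R=\sum_i(1-w_i),\qquad K=\sum_i\ell(w_i),\qquad S=\Big\|\sum_iw_ix_ix_i^\top\Big\|.$$
Then $w_ia_i=1-w_i$ and $\tau=3R+K$. Since $\tau>0$, we have $R>0$.

Fix a unit vector $u$, and set $\zeta_i=\langle u,x_i\rangle$ and $E=\sum_iw_i\zeta_i-\langle u,b\rangle$. It suffices to prove that $E^2\le2(1+\eta)\tau V$.

**Step 1: duality.** Consider the closed convex cone
$$\mathcal K=\{(e_0,e_1,e_2,e_3):\ e_0,e_2,e_3\ge0,\ e_1^2\le e_0e_2\}.$$
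We claim that there are $\rho_1,\dots,\rho_N>0$ and $(e_0,e_1,e_2,e_3)\in\mathcal K$ such that
$$\big(\tau,\ \langle u,b\rangle,\ V,\ V\operatorname{tr}M\big)=\sum_i\big(\ell(\rho_i),\ \rho_i\zeta_i,\ \rho_i\zeta_i^2,\ \rho_ia_i\big)+(e_0,e_1,e_2,e_3).\tag{9}$$

Let $\mathcal C$ be the set of all possible right-hand sides. It is convex, because $\ell$ is convex and $(1,0,0,0)\in\mathcal K$. It is closed, because a bound on the first coordinate confines $\rho$ to a compact subset of $(0,\infty)^N$.

Suppose that the claim fails. Then some linear form, with coefficients $(\gamma,\lambda,\alpha,B)$, has an infimum over $\mathcal C$ strictly larger than its value at the left-hand side of (9). This form is bounded below on $\mathcal K$, which forces $\gamma,\alpha,B\ge0$ and $\lambda^2\le4\gamma\alpha$.

If $\gamma=0$, then $\lambda=0$ and the infimum is zero. The value at the left-hand side of (9) is nonnegative, which is a contradiction.

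Otherwise, normalize $\gamma=1$. Since $\inf_{\rho>0}[\ell(\rho)+\rho z]=\log(1+z)$ for $z\ge-1$, strict separation reads
$$\sum_i\log(1+\lambda\zeta_i+\alpha\zeta_i^2+Ba_i)>\tau+\lambda\langle u,b\rangle+V(\alpha+B\operatorname{tr}M).$$
This contradicts (5) for $\theta=\lambda u$ and $P=(\alpha-\lambda^2/4)uu^\top+BM$. The claim follows.

**Step 2: comparing the two sets of weights.** Set
$$y_i=\frac{\rho_i}{w_i},\qquad \pi_i=\frac{1-w_i}R,\qquad L=\sum_i\pi_i\log y_i,\qquad J=\sum_iw_i\ell(y_i)+e_0.$$
The $\pi_i$ form a probability vector. By (8) and the first coordinate of (9), we have $\tau=J-RL+K$. Hence
$$J=R(3+L).\tag{10}$$
Jensen's inequality and the last coordinate of (9) give
$$e^L\le\sum_i\pi_iy_i=\frac1R\sum_i\rho_ia_i\le\frac{V\operatorname{tr}M}R.$$
Together with (2), this yields
$$S\le(1+\eta)Ve^{-L}.\tag{11}$$

**Step 3: bounding the error.** Define
$$F(y)=\frac{(y-1)^2}{\ell(y)}=\left(\int_0^1\frac{s\,ds}{1-s+sy}\right)^{-1},\qquad F(1)=2.$$
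Up to a constant factor, $F$ is a weighted harmonic mean of positive affine functions of $y$, so it is concave. Let $y\mapsto Ay+A'$ be its tangent at $e^L$. We have $A'\ge0$ because $F>0$ on $(0,\infty)$. We have $A\ge1$ because $F(y)/y\to1$ as $y\to\infty$.

By the second coordinate of (9), $E=\sum_iw_i(1-y_i)\zeta_i-e_1$. We apply the Cauchy–Schwarz inequality, using $(1-y)^2=\ell(y)F(y)$ and $e_1^2\le e_0e_2$:
$$E^2\le J\Big(\sum_iw_iF(y_i)\zeta_i^2+e_2\Big)\le J\Big(A\Big[\sum_i\rho_i\zeta_i^2+e_2\Big]+A'\sum_iw_i\zeta_i^2\Big)\le J(AV+A'S).$$
Set $Q(L)=e^{-L}F(e^L)=A+A'e^{-L}$. By (10) and (11),
$$E^2\le(1+\eta)VR\,(3+L)\,Q(L).$$
Since $\tau=3R+K$, it remains to prove that
$$(3+L)\,Q(L)\le6+2K/R.\tag{12}$$
Let $f(L)=e^L-1-L$. Then $Q(L)=1+f(-L)/f(L)$ for $L\ne0$. For $L=0$, we have $Q(0)=2$ and (12) is immediate.

**Step 4: the case $L<0$.** From the expansion $(3-L)f(L)=\frac32L^2-\sum_{j\ge4}(j-3)L^j/j!$, we get
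$$(3-L)f(L)-(3+L)f(-L)=-2\sum_{j\ge5,\ j\text{ odd}}\frac{(j-3)L^j}{j!}\ge0.$$
This is equivalent to $(3+L)Q(L)\le6$. Since $K\ge0$, (12) follows.

**Step 5: the case $L>0$.** Write $L=3h$. We have
$$e^{-h}f(3h)-e^hf(-3h)=2\sum_{j\text{ odd}}\frac{(2^j+1-3j)h^j}{j!}\ge0,$$
so that $Q(L)\le1+e^{-2h}$. Thus (12) follows from
$$\frac K{3R}\ge\frac{(1+h)e^{-2h}+h-1}2.\tag{13}$$

To bound $K$ from below, fix $p\in[0,1]$ and set $\xi_i=\big(1+p(y_i^{1/3}-1)_+\big)^3$. The function $\phi(s)=\ell(s^3)$ satisfies $\phi(1)=\phi'(1)=0$, and $\phi''(s)=6s+3/s^2$ is nondecreasing on $[1,\infty)$. Taylor's formula with integral remainder gives $\phi(1+pz)\le p^2\phi(1+z)$ for $z\ge0$. Hence $\ell(\xi_i)\le p^2\ell(y_i)$ for every $i$.

Expanding the inequalities $\ell(w_i\xi_i)\ge0$ with (8) and summing them, we obtain
$$K\ge R\sum_i\pi_i\log\xi_i-p^2J.$$
Now $\log\xi_i\ge3\log(1-p+py_i^{1/3})$, and the right-hand side is convex in $\log y_i$. Jensen's inequality and (10) therefore give
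$$\frac K{3R}\ge\log(1-p+pe^h)-p^2(1+h).\tag{14}$$

*Suppose that $0<h\le4/5$.* Use $\log(1-p+pe^h)\ge ph$ and take $p=h/(2+2h)$. Then (14) gives $K/(3R)\ge h^2/(4+4h)$. This implies (13) provided that
$$\chi(h):=2-h^2-2(1+h)^2e^{-2h}\ge0.$$
The derivative $\chi'(h)=2h\,[2(1+h)e^{-2h}-1]$ changes sign only once on $(0,\infty)$, from positive to negative. Since $\chi(0)=0$ and $\chi(4/5)=1.36-6.48e^{-1.6}>0.05$, we have $\chi\ge0$ on $[0,4/5]$.

*Suppose that $h\ge4/5$.* Since $(1+h)e^{-2h}$ is decreasing, the right-hand side of (13) is at most
$$\frac{h-1}2+0.9e^{-1.6}<\frac{h-1}2+0.19.$$
Take $p=1/3$ in (14). The function
$$h\mapsto\log\frac{2+e^h}3-\frac{1+h}9-\frac{h-1}2$$
is convex, and is minimized at $e^h=22/7$. Its minimum is $\log\frac{12}7+\frac7{18}-\frac{11}{18}\log\frac{22}7>0.22$. This proves (13), and hence the proposition. $\square$

## C Proof of Theorem 1

With probability at least $1-e^{-t}$, the conclusion of Fact 1 holds. We condition on such a value of $\kappa$. If $\Sigma=0$, then $\hat\mu=\kappa=\mu$ almost surely, so assume that $\Sigma\ne0$. Let
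$$v_0=\max\Big\{\|\Sigma\|,\ \frac{2\operatorname{tr}\Sigma}{\eta^3t}\Big\},\qquad v=(1+\eta)v_0.$$

The $x_i$ are i.i.d. with mean $m=\mu-\kappa$ and second moment matrix $\Gamma=\Sigma+mm^\top$. Since $n_0\ge3C_0t/\eta$ and $t\ge\log2$,
$$\|m\|^2\le\frac\eta3\Big(\frac{\operatorname{tr}\Sigma}t+\|\Sigma\|\Big)\le\eta\min\{\operatorname{tr}\Sigma,\ v_0\}.$$
It follows that $\|\Gamma\|\le v$ and $\operatorname{tr}\Gamma\le\eta^3tv/2$. By Proposition 1, with conditional probability at least $1-e^{-t}$, the vector $Nm$ is $((1+\eta)t,V)$-compatible, where $V=(1+\eta)^3Nv_0$. The two failure probabilities add up to at most $\delta$.

Let $M$ be admissible. By (3), $Nm$ is also $(\Psi(M),V)$-compatible. Since $N(\hat\mu-\mu)=\sum_iw_ix_i-Nm$, Proposition 2 and (3) give
$$N^2\|\hat\mu-\mu\|^2\le2(1+\eta)(1+2\eta)tV.\tag{15}$$
If all the $x_i$ vanish, then (5) with $P=0$ and $\theta=-2Nm/V$ gives $N^2\|m\|^2\le(1+\eta)tV$. So (15) holds in this case too.

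Finally, $N\ge(1-2\eta)n$, so that
$$\|\hat\mu-\mu\|\le(1+\eta)^2\sqrt{\frac{1+2\eta}{1-2\eta}}\,\sqrt{\frac{2tv_0}n}.$$
The prefactor is convex in $\eta$, equals $1$ at $\eta=0$, and is less than $1.5$ at $\eta=1/10$. It is therefore at most $1+5\eta$. $\square$

## D Proof of Proposition 3

Let $\Phi$ be the objective in (6), and let $M_s$ be a maximizer, with weights $w_i^s$. The gradient of $\Phi$ at $M_s$ is $\sum_iw_i^sx_ix_i^\top$. First-order optimality states that $M_s$ maximizes the inner product with this gradient over the feasible set. This has two consequences. The first is
$$s\Big\|\sum_iw_i^sx_ix_i^\top\Big\|=\sum_i(1-w_i^s)=:R_s.\tag{16}$$
The second is that any feasible $M$, with weights $w_i$, satisfies $\sum_i(w_i^s/w_i-1)\le0$, and hence
$$\sum_i\ell(w_i^s/w_i)\le\Phi(M_s)-\Phi(M).$$
If $M$ is $\epsilon$-optimal with $\epsilon\le1/4$, it follows that
$$|\log w_i-\log w_i^s|\le2\sqrt\epsilon,\qquad|\Psi(M)-\Psi(M_s)|\le6N\sqrt\epsilon.\tag{17}$$
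In particular, $\psi(s)=\Psi(M_s)$ does not depend on the choice of maximizer.

Multiplying a matrix by $e^y$ changes each $\log w_i$ by at most $|y|$. Thus $e^yM_s$ is $2N|y|$-optimal for the trace $se^y$. For $|y|\le1/(8N)$, (17) gives
$$|\psi(se^y)-\psi(s)|\le3N|y|+6N\sqrt{2N|y|}.\tag{18}$$
With $\Lambda=\max_i\|x_i\|^2$, we also have $\log(1+s\Lambda)\le\psi(s)\le3Ns\Lambda$. Hence $\psi\le t$ at $s=t/(3N\Lambda)$, and $\psi\ge2t$ at $s=e^{2t}/\Lambda$.

We bisect on $\log s$ between these two values. At each step, compute an $\epsilon$-optimal $M$ with $\epsilon=c(\eta/N)^2$, where $c$ is small enough that $6N\sqrt\epsilon\le\eta t/8$. Stop if $M$ satisfies (3). Otherwise, $\psi(s)$ differs from $(1+3\eta/2)t$ by at least $3\eta t/8$, in a known direction, and we update the corresponding endpoint.

The values of $\psi$ at the two endpoints always differ by at least $3\eta t/4$. Since $t\le N$ and $1/\eta\le N$, (18) shows that the search stops within $O(\log N)$ steps.

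At termination, $\psi(s)\ge t\ge\log2$. If $R_s\le1/2$, then all the weights $w_i^s$ are at least $1/2$, and $\psi(s)\le4R_s$. Thus $R_s\ge1/6$ in all cases. By (16) and (17),
$$s\Big\|\sum_iw_ix_ix_i^\top\Big\|\le e^{2\sqrt\epsilon}R_s,\qquad\sum_i(1-w_i)\ge R_s-2N\sqrt\epsilon.$$
These inequalities imply (2) when $c$ is small enough.

Finally, $\Phi$ is concave and $Ne^{2t}$-Lipschitz as a function of $M/s$. The ellipsoid method therefore solves each instance of (6) in a number of operations polynomial in $N$, $d$, $t$ and $\log(1/\epsilon)$. $\square$

## E Proof of Theorem 2

For $z=(z_1,\dots,z_k)\in(\mathbb R^d)^k$, let
$$U(z)=\max_{I\subseteq[k]}\ \sum_{i,j\in I,\ i\ne j}\langle z_i,z_j\rangle\ \ge0.$$
For every $I\subseteq[k]$, we then have
$$\Big\|\sum_{j\in I}z_j\Big\|^2\le\sum_{j\in I}\|z_j\|^2+U(z).\tag{19}$$

**Lemma 1.** *Let $Z_1,\dots,Z_k$ be i.i.d. centered vectors with $\mathbb E\|Z_1\|^2\le1$ and $\|\operatorname{Cov}Z_1\|\le1/r$, where $r\ge144k$. Then $\mathbb EU(Z)\le12k\sqrt{k/r}$.*

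*Proof.* Write $\bar U=\mathbb EU(Z)$, which is finite. If $A$ is a uniformly random subset of $[k]$, each ordered pair $i\ne j$ satisfies $i\in A$ and $j\notin A$ with probability $1/4$. Therefore
$$\bar U\le4\max_{A\subseteq[k]}\mathbb E\max_{y\in\mathcal Y_A}\sum_{i\in A}\langle Z_i,y\rangle_+,\qquad\mathcal Y_A=\Big\{\sum_{j\in J}Z_j:\ J\subseteq[k]\setminus A\Big\}.$$

Fix $A$ and condition on $(Z_j)_{j\notin A}$, so that $\mathcal Y_A$ is a fixed finite set. Let $\varepsilon_i$ be independent random signs. Symmetrization, followed by the contraction inequality for the $1$-Lipschitz map $s\mapsto s_+$, gives
$$\mathbb E\max_y\sum_{i\in A}\langle Z_i,y\rangle_+\le\max_y\sum_{i\in A}\mathbb E\langle Z_i,y\rangle_++2\,\mathbb E\max_y\Big\langle\sum_{i\in A}\varepsilon_iZ_i,\ y\Big\rangle.$$
A centered variable $\xi$ satisfies $\mathbb E\xi_+\le\frac12\sqrt{\mathbb E\xi^2}$. The first term is thus at most $k\max_y\|y\|/(2\sqrt r)$. The second term equals
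$$2\sum_{j\notin A}\mathbb E\Big\langle\sum_{i\in A}\varepsilon_iZ_i,\ Z_j\Big\rangle_+\le\sqrt{k/r}\sum_{j\notin A}\|Z_j\|.$$

We now remove the conditioning. By (19), $\mathbb E\max_y\|y\|\le\sqrt{k+\bar U}$. Hence
$$\bar U\le\sqrt{k/r}\,\Big(2\sqrt{k(k+\bar U)}+4k\Big)\le6\sqrt{k/r}\,(k+\bar U).$$
Since $6\sqrt{k/r}\le1/2$, the lemma follows. $\square$

We now prove the theorem, assuming without loss of generality that $\Sigma\ne0$. Set
$$r=900k/\eta^6,\qquad T=\max\{\operatorname{tr}\Sigma,\ r\|\Sigma\|\},\qquad Z_j=\sqrt{\lfloor n/k\rfloor/T}\,(Y_j-\mu).$$
These vectors satisfy the assumptions of Lemma 1, so that $\mathbb EU(Z)\le0.4\eta^3k$.

**Most blocks come from a good configuration.** Consider the compact set
$$\mathcal G=\Big\{z:\ \sum_j\|z_j\|^2\le(1+\eta)k,\ \ U(z)\le\eta^2k\Big\}.$$
Two applications of Markov's inequality give
$$\mathbb P(Z\in\mathcal G)\ge\frac\eta{1+\eta}-0.4\eta\ge\frac\eta2.$$

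Let $H$ be the smallest number of vectors $Z_j$ that must be changed to reach $\mathcal G$. Changing one $Z_j$ changes $H$ by at most one. By the bounded differences inequality, each of the events $\{H-\mathbb EH\ge s\}$ and $\{\mathbb EH-H\ge s\}$ has probability at most $e^{-2s^2/k}$.

The lower tail and $\mathbb P(H=0)\ge\eta/2$ give $\mathbb EH\le\sqrt{k\log(2/\eta)/2}$. The upper tail then shows that, with probability at least $1-e^{-t}$,
$$H\le\sqrt{k\big(t+\log(2/\eta)\big)}\le g.$$
On this event, $Z$ agrees with some $z\in\mathcal G$ outside a set $B$ of at most $g=\eta^3k$ indices.

**A subset with small $\Delta$.** At most $\eta k$ indices have $\|z_j\|^2>(1+\eta)/\eta$. We can therefore choose a set $I^*$ of size $(1-2\eta)k$ that avoids these indices and $B$. By (19), every $J\subseteq I^*$ with $|J|\le g$ satisfies
$$\Big\|\sum_{j\in J}Z_j\Big\|\le\sqrt{(2+\eta)\eta^2k}\le1.5\eta\sqrt k.\tag{20}$$
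The criterion $\Delta$ is translation invariant and homogeneous, so we may compute it from the $Z_j$ without changing $\hat I$. In these units, $\Delta(\hat I)\le\Delta(I^*)\le3\eta\sqrt k$.

**Conclusion.** Since $|\hat I\cap I^*|\ge(1-4\eta)k\ge g$, there is a set $J\subseteq\hat I\cap I^*$ with $|J|=|\hat I\cap B|$. By (20),
$$\Big\|\sum_{j\in\hat I\cap B}Z_j\Big\|\le\Delta(\hat I)+\Big\|\sum_{j\in J}Z_j\Big\|\le4.5\eta\sqrt k.$$
For the other selected blocks, (19) applied to $z$ gives
$$\Big\|\sum_{j\in\hat I\setminus B}Z_j\Big\|\le\sqrt{(1+\eta+\eta^2)k}\le(1+0.6\eta)\sqrt k.$$
We add these two bounds and divide by $|\hat I|$. Returning to the original units and using $k\lfloor n/k\rfloor\ge(1-\eta)n$, we obtain
$$\|\tilde\mu-\mu\|\le\frac{1+5.1\eta}{(1-2\eta)\sqrt{1-\eta}}\sqrt{\frac Tn}.$$
The prefactor is convex in $\eta$, equals $1$ at $\eta=0$, and is less than $2$ at $\eta=1/10$. It is therefore at most $1+10\eta$, which completes the proof. $\square$
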